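# A square-root speed-up from the normal part in normal and skew-Hermitian splitting methods

Claude

*Autonomous unpublished manuscript*

**Abstract**

A positive definite matrix has only one Hermitian/skew-Hermitian splitting $H+S_0$, but many normal/skew-Hermitian splittings. We ask how much can be gained by choosing among them when $\gamma I\preceq H\preceq\Gamma I$ and $\|S_0\|\le\sigma$. For $\Gamma\gg\sigma^2/\gamma$ and $\sigma\gg\gamma$, the known worst-case bounds require on the order of $\sigma/\gamma$ steps per digit. We present a stationary two-step iteration, whose normal part is an affine function of $H$, that requires on the order of $\sqrt{\sigma/\gamma}$ steps per digit for every $\Gamma$. Each step uses three exact shifted solves. We then consider all deterministic methods that know $H$ and reach $S_0$ only through products and shifted solves with the skew-Hermitian parts of adaptively chosen splittings. Their best worst-case convergence factor is $1-2/\sqrt\kappa+O(1/\kappa)$ for large $\kappa=\min\{\Gamma,2\sigma\}/\gamma$. For $\Gamma\ge2\sigma$ the new iteration attains it.

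**Keywords:** Non-Hermitian positive definite matrix; Normal matrix; Skew-Hermitian matrix; Splitting iteration method; Optimal convergence factor.

## 1 Introduction

We consider the system of linear equations
$$Ax=b,\tag{1}$$
where $A\in\mathbb C^{n\times n}$ is positive definite. This means that in the splitting
$$A=H+S_0,\qquad H=\tfrac12(A+A^*),\qquad S_0=\tfrac12(A-A^*),$$
the matrix $H$ is Hermitian positive definite. We suppose that bounds
$$\gamma I\preceq H\preceq\Gamma I,\qquad \|S_0\|\le\sigma\tag{2}$$
are known, where $0<\gamma\le\Gamma\le\infty$, $\sigma>0$ and $\|\cdot\|$ is the Euclidean norm.

The HSS iteration of Bai, Golub and Ng [3] alternates between solves with $\alpha I+H$ and $\alpha I+S_0$. For finite $\Gamma$ and $\alpha=\sqrt{\gamma\Gamma}$, its iterates satisfy
$$\|(\alpha I+S_0)(x^{(k)}-x)\|\le\Big(\frac{\sqrt{\Gamma/\gamma}-1}{\sqrt{\Gamma/\gamma}+1}\Big)^k\|(\alpha I+S_0)(x^{(0)}-x)\|.\tag{3}$$
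Variants with two parameters were studied in [7, 13, 19], and with a complex parameter in [8].

In [4], Bai, Golub and Ng allowed any normal/skew-Hermitian (NS) splitting $A=N+S$. A matrix is normal exactly when its Hermitian and skew-Hermitian parts commute, so the NS splittings are
$$N=H+iK,\qquad S=S_0-iK,\qquad K=K^*,\quad HK=KH.\tag{4}$$
Toutounian and Hezari [16] combined (4) with two parameters $\alpha\ge0$ and $\beta>0$.

**The ANSS iteration method:** Starting from $x^{(0)}\in\mathbb C^n$, solve for $k=0,1,2,\dots$
$$\begin{cases}(\alpha I+N)x^{(k+\frac12)}=(\alpha I-S)x^{(k)}+b,\\ (\beta I+S)x^{(k+1)}=(\beta I-N)x^{(k+\frac12)}+b.\end{cases}\tag{5}$$

They bounded its spectral radius in terms of the eigenvalues of $N$ and the singular values of $S$, and tested it with $K=cI$. Their bound makes use of the size of the skew-Hermitian part. With $K=0$ and $\alpha,\beta=\sqrt{\gamma^2+\sigma^2}\mp\gamma$, it gives, for every $\Gamma$, the factor
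$$\frac{\chi-1}{\chi+1},\qquad\text{where}\quad \chi=\frac{\sigma+\sqrt{\gamma^2+\sigma^2}}{\gamma}.\tag{6}$$
The standard bounds for the Krylov methods of Concus and Golub [5], Widlund [17] and Rapoport give the same factor under (2); see [9, Section 5], and [11] for recent work. Thus the known bounds that are independent of $\Gamma$ ask for on the order of $\sigma/\gamma$ steps per digit.

Solves with combinations of $H$ and $iS_0$ are known to give much better rates when $iS_0$ is semidefinite [2, 10]. For complex systems with an indefinite term, the estimate in [1] is again linear in the relative size of that term.

In this paper, we ask whether the matrix $K$ in (4) can improve the order of the worst-case rate, and what its best choice is. We prove the following.

* With $K$ a suitable multiple of $H-\gamma I$, a stationary two-step iteration, called the *heavy-ball NSS* (HNSS) iteration, has the factor $(\sqrt\chi-1)/(\sqrt\chi+1)$. So $\chi$ in (6) is replaced by its square root, with no further assumption on $S_0$.
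* Consider deterministic methods that know $H$ and learn $S_0$ through products and shifted solves with the matrices $S$ in (4). For $\kappa=\min\{\Gamma,2\sigma\}/\gamma\ge1600$, none has a worst-case factor below $1-2/\sqrt\kappa-43/\kappa$ per operation, even if $K$ and the shift change adaptively. Hence, for large $\kappa$, HNSS is optimal up to $O(1/\kappa)$ when $\Gamma\ge2\sigma$, and a normal part improves the leading term in (3) only when $\Gamma>2\sigma$.
* For $\Gamma=\infty$ and large $\sigma/\gamma$, the gain cannot be obtained by such methods with $K=cI$. Nor can it be obtained by (5) with $K$ a fixed function of $H$.

All solves are assumed exact, and we count solves rather than arithmetic operations. The momentum term goes back to Polyak [15], and the convergence proof is a dissipation argument in the spirit of [12]. The lower bound uses an adaptive adversary, as in [14, 18], whose building blocks imitate the cascade synthesis of passive networks [6].

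Section 2 introduces the HNSS iteration and proves its convergence. Section 3 contains the lower bounds. Section 4 evaluates the bounds for an example, and Section 5 concludes.

## 2 The HNSS Method

We write $\mathcal A(\gamma,\Gamma,\sigma)$ for the set of matrices of all orders that satisfy (2). We first show why the iteration (5) has to be modified.

**Proposition 2.1.** *Let $\alpha\ge0$, $\beta>0$ and $K=\varphi(H)$, where $\varphi:[\gamma,\infty)\to\mathbb R$ is any fixed function. Then the supremum over $\mathcal A(\gamma,\infty,\sigma)$ of the spectral radius of the ANSS iteration is at least $e^{-\gamma/\sigma}$.*

*Proof.* Take the $1\times1$ matrix $A=h\pm i\sigma$, with the sign chosen so that $|S|=t:=\sigma+|\varphi(h)|$. The iteration matrix $M$ satisfies
$$|M|^2=\frac{(\beta-h)^2+\varphi(h)^2}{(\alpha+h)^2+\varphi(h)^2}\cdot\frac{\alpha^2+t^2}{\beta^2+t^2}.$$
The function $z\mapsto\ln(z^2+t^2)$ increases on $z\ge0$, with slope at most $1/\sigma$. If $\beta\le\alpha+2\gamma$, the second factor is therefore at least $e^{-2\gamma/\sigma}$, and the first tends to $1$ as $h\to\infty$. If $\beta>\alpha+2\gamma$, take $h=\gamma$. The first factor then exceeds $1$, and it decreases when $\varphi(h)^2$ is replaced by $t^2$. Hence
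$$|M|^2\ge\frac{(\beta-\gamma)^2+t^2}{\beta^2+t^2}\cdot\frac{\alpha^2+t^2}{(\alpha+\gamma)^2+t^2}\ge e^{-2\gamma/\sigma}.\qquad\square$$

We now define the constants
$$\nu=\sqrt{\gamma^2+\sigma^2},\qquad \mu=\gamma+\nu,\qquad \beta=\sqrt{2\gamma\mu},\qquad \theta=\frac\beta\mu,\qquad \rho=\frac{\sigma}{\mu+\beta}.$$
Since $\mu^2-\beta^2=\sigma^2$, we have $0<\theta<1$ and
$$\rho^2=\frac{1-\theta}{1+\theta},\qquad 1+\rho^2=\frac{2\rho\mu}{\sigma},\qquad 1-\rho^2=\frac{2\rho\beta}{\sigma},\qquad 2-\theta^2=\frac{2\nu}{\mu}.\tag{7}$$
Moreover, $\big(\frac{1+\rho}{1-\rho}\big)^2=\frac{\mu+\sigma}{\mu-\sigma}=\chi$, so that $\rho=(\sqrt\chi-1)/(\sqrt\chi+1)$. We use the NS splitting
$$N=H+i\mu Y,\qquad S=S_0-i\mu Y,\qquad\text{where}\quad Y=\frac{H-\gamma I}{\nu}\succeq0,\tag{8}$$
and the matrix
$$E=\theta(1+i)(Y-I)(Y+iI)=\theta\big[(Y-I)^2+i(Y^2-I)\big].$$

**The HNSS iteration method:** Starting from $x^{(0)}\in\mathbb C^n$ and $d^{(-1)}=0$, solve for $k=0,1,2,\dots$
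$$\begin{cases}(4Y+E)w^{(k)}=\dfrac{4\theta(1-i)}{1+\theta}(I+Y^2)(b-Ax^{(k)})+\rho^2(4Y-E)(\beta I-S)d^{(k-1)},\\[2mm] (\beta I+S)d^{(k)}=w^{(k)},\end{cases}\tag{9}$$
and set $x^{(k+1)}=x^{(k)}+d^{(k)}$.

The matrix $4Y+E$ is a quadratic polynomial in $N$, so it is a multiple of $(\alpha_1I+N)(\alpha_2I+N)$ for two complex numbers $\alpha_1,\alpha_2$. A step therefore consists of two shifted solves with $N$, one shifted solve with $S$, and a few products with $H$. Since $Sd^{(k)}=w^{(k)}-\beta d^{(k)}$, no product with $S_0$ is needed when $x^{(0)}=0$. The splitting (8) creates no off-diagonal entries outside the patterns of $H$ and $S_0$.

In matrix-vector form, (9) reads
$$(\beta I+S)d^{(k)}=G(b-Ax^{(k)})+\rho^2Z(\beta I-S)d^{(k-1)},\tag{10}$$
where
$$Z=(4Y+E)^{-1}(4Y-E),\qquad G=\frac{4\theta(1-i)}{1+\theta}(4Y+E)^{-1}(I+Y^2).$$
The convergence analysis rests on two lemmas.

**Lemma 2.1.** *The matrix $4Y+E$ is nonsingular, and $\|Z\|\le1$.*

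*Proof.* Both matrices are functions of $Y$. Let $y\ge0$ be an eigenvalue of $Y$, and let $\lambda$ be the corresponding eigenvalue of $E$. Then $\operatorname{Re}\lambda=\theta(y-1)^2$. Hence $\operatorname{Re}(4y+\lambda)>0$, and $|4y+\lambda|^2-|4y-\lambda|^2=16y\operatorname{Re}\lambda\ge0$. $\square$

**Lemma 2.2.** *Let $T=S_0/\sigma$ and $L_\pm=-i\sigma Y+(\mu I\pm i\beta Y)T$. Then*
$$GA=(\beta I+S)+\rho^2Z(\beta I-S)+\rho(L_--ZL_+).\tag{11}$$

*Proof.* Put $D=\theta(I-iY)$ and $F=(2-\theta^2)(I+iY)$. Using $\rho\sigma=\mu(1-\theta)$ and $\rho/\sigma=1/(\mu(1+\theta))$, we find
$$\begin{aligned}X_1&:=(1+\theta)(\beta I+S+\rho L_-)=(2I+D)(S_0+\mu I)-\mu F,\\ X_2&:=(1+\theta)\big(\rho L_+-\rho^2(\beta I-S)\big)=(2I-D)(S_0+\mu I)-\mu F.\end{aligned}$$
The two expressions for $E$, together with (7), give
$$E+2YD=\theta(1-i)(I+Y^2),\qquad \mu EF=-2\nu\theta(1-i)(I+Y^2)(Y-I).$$
Therefore
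$$\begin{aligned}(4Y+E)X_1-(4Y-E)X_2&=4(E+2YD)(S_0+\mu I)-2\mu EF\\&=4\theta(1-i)(I+Y^2)\big(S_0+\mu I+\nu(Y-I)\big).\end{aligned}$$
The last factor equals $A$. Multiplying on the left by $(1+\theta)^{-1}(4Y+E)^{-1}$ gives (11). $\square$

**Theorem 2.1.** *Let $A\in\mathcal A(\gamma,\infty,\sigma)$, and let $x$ be the solution of (1). Then the HNSS iterates satisfy*
$$\|x^{(k)}-x\|\le\frac{12\mu}{\gamma}\,(k+1)\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^k\|x^{(0)}-x\|,\qquad k=0,1,2,\dots$$

*Proof.* Put $x^{(-1)}=x^{(0)}$ and $z_k=\rho^{-k}(x^{(k)}-x)$ for $k\ge-1$. By (10) and (11),
$$(\beta I+S)z_{k+1}+L_-z_k=Z\big(L_+z_k-(\beta I-S)z_{k-1}\big),\qquad k\ge0.\tag{12}$$
Let $P=(Y+iI)(I+Y^2)^{-1/2}$, which is unitary. For $k\ge0$ define
$$\begin{aligned}f_k&=z_k+\rho z_{k-1},& u_k&=f_k+Tg_k,& a_k&=Pu_k+\rho P^*v_k,\\ g_k&=\rho z_k+z_{k-1},& v_k&=g_k-Tf_k,& c_k&=\rho Pu_k+P^*v_k.\end{aligned}$$
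Let $C=\frac{\sigma}{2i\rho}(I+Y^2)^{1/2}$. Collecting the coefficients of $z_k$ and $z_{k-1}$ and using (7), we obtain
$$Ca_k=(\beta I+S)z_k+L_-z_{k-1},\qquad Cc_k=L_+z_k-(\beta I-S)z_{k-1}.$$
Since $C$ commutes with $Z$, (12) says that $a_{k+1}=Zc_k$. Lemma 2.1 then gives
$$\|a_{k+1}\|\le\|c_k\|.\tag{13}$$

Write $[z]=\|z\|^2-\|Tz\|^2$. This quadratic form is nonnegative because $\|T\|\le1$. Expanding the squares, and using $T^*=-T$ in the second identity, we have
$$\begin{aligned}\|a_k\|^2-\|c_k\|^2&=(1-\rho^2)(\|u_k\|^2-\|v_k\|^2),\\ \|u_k\|^2-\|v_k\|^2&=[f_k]-[g_k]=(1-\rho^2)([z_k]-[z_{k-1}]).\end{aligned}$$
Consequently,
$$\Phi_k:=\|c_k\|^2+(1-\rho^2)^2[z_k]=\|a_k\|^2+(1-\rho^2)^2[z_{k-1}],$$
and (13) shows that $\Phi_{k+1}\le\Phi_k$.

Since $z_{-1}=\rho z_0$ and $\operatorname{Re}z_0^*Tz_0=0$, both $\|u_0\|^2$ and $\|v_0\|^2$ are at most $8\|z_0\|^2$. Hence $\Phi_0\le33\|z_0\|^2$, and $\|a_k\|,\|c_k\|\le6\|z_0\|$ for all $k\ge0$. Solving for $u_k$ and $v_k$ gives
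$$\|u_k\|,\ \|v_k\|\le\frac{6\|z_0\|}{1-\rho}.$$

It remains to recover $z_k$. Let $\xi=2\rho/(1+\rho^2)=\sigma/\mu$, so that $1-\xi^2=\theta^2$. For $k\ge1$, the terms containing $T$ cancel in
$$s_k:=\frac{u_k+\rho u_{k-1}+\rho v_k+v_{k-1}}{1+\rho^2}=z_k+2\xi z_{k-1}+z_{k-2},$$
and
$$\|s_k\|\le\frac{12(1+\xi)}{1-\rho^2}\|z_0\|\le\frac{24}{\theta}\|z_0\|.$$
Let $U_j$ be the value at $-\xi$ of the Chebyshev polynomial of the second kind of degree $j$, with $U_{-1}=0$. Then $|U_j|\le1/\theta$ and
$$z_k=U_kz_0-U_{k-1}z_{-1}+\sum_{j=1}^kU_{k-j}s_j.$$
Thus $\|z_k\|\le24(k+1)\theta^{-2}\|z_0\|$. Since $\theta^2=2\gamma/\mu$, the theorem follows. $\square$

Neither the parameters nor the bound in Theorem 2.1 involve $\Gamma$. For large $\sigma/\gamma$, the factor is $1-\sqrt{2\gamma/\sigma}+O(\gamma/\sigma)$, whereas (6) is $1-\gamma/\sigma+O(\gamma^2/\sigma^2)$.

## 3 Optimality of the HNSS Method

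An *$m$-step NS method* is a deterministic procedure that receives $H$ and $b$ and may compute anything from them. It obtains information about $S_0$ from $m$ queries, each of which returns one vector
$$(\beta I+S_0-iK)^{-1}y\qquad\text{or}\qquad S_0y.\tag{14}$$
The real number $\beta\neq0$, the Hermitian matrix $K$ commuting with $H$, and the vector $y$ may depend on all earlier answers. The output $\hat x$ is any function of $H$, $b$ and the answers. The method is called *scalar* if every $K$ is a multiple of $I$.

Solves with $\alpha I+N$ are free in this model. Adjoint solves correspond to $\beta<0$, and the imaginary part of a complex shift can be absorbed into $K$. Started from zero, the HSS and HNSS iterations use one query per step. Variable parameters and Krylov acceleration are also covered.

To obtain a lower bound, we build $S_0$ as a chain of *sections*, one for each query. Each section stops its query from reaching the next link of the chain, but damps the solution of (1) only slightly.

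We say that a matrix is *supported on* a subspace if its range lies in that subspace and it vanishes on the orthogonal complement. Put $J=1/20$, and let $H$ have the eigenvalue $\varepsilon$, where $0<\varepsilon<J$. Let $e,f$ be orthonormal eigenvectors of $H$ for $\varepsilon$, and let $\mathcal V$ be an $H$-invariant subspace orthogonal to both. We use two kinds of skew-Hermitian sections from $e$ to $f$.

* A *resonator* is determined by a unit vector $v\in\mathcal V$, a skew-Hermitian matrix $\Omega$ supported on $\mathcal V$, and a real number $r$ with $0<|r|\le J$. With $w=e+\operatorname{sgn}(r)f$ and $c=\sqrt{J|r|}$, it is
$$\Sigma=J(ef^*-fe^*)+\Omega+c(vw^*-wv^*).$$
We associate with it the number $g=|r|\,v^*(H+\Omega)^{-1}v$, which has positive real part.
* A *bypass* is determined by a unit eigenvector $u$ of $H$ for $\varepsilon$, with $\mathcal V=\operatorname{span}\{u\}$, and a complex number $\delta$ with $|\delta|\le1$. It is
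$$\Sigma=J\big((e-f)(u-\delta f)^*-(u-\delta f)(e-f)^*\big).$$

**Lemma 3.1.** *Let $\Sigma$ be a section, and let $x$ be a vector with $(H+\Sigma)x\perp\mathcal V$. Put*
$$p^-=(e^*x,\ e^*\Sigma x/J),\qquad p^+=(f^*x,\ -f^*\Sigma x/J).$$
*Let $0<\eta<1$. Then $\|p^-\|\le\frac{1+\eta}{1-\eta}\|p^+\|$ in each of the following cases:*

*(i) $\Sigma$ is a resonator with $r>0$, and $\operatorname{Re}g\le\eta$ or $\operatorname{Re}(1/g)\le\eta$;*

*(ii) $\Sigma$ is a resonator with $r<0$;*

*(iii) $\Sigma$ is a bypass, and $20\varepsilon\le\eta$.*

*Proof.* Write $p^-=(x_e,y_e)$ and $p^+=(x_f,y_f)$. For a resonator, the hypothesis gives $c\,v^*x=-Jg\,w^*x$. If $r>0$, it follows that $y_e=x_f+g(x_e+x_f)$ and $y_f=x_e-g(x_e+x_f)$. Hence
$$x_e+y_e=(1+g)(x_e+x_f),\qquad x_f+y_f=(1-g)(x_e+x_f),\qquad x_e-y_e=-(x_f-y_f).$$
Either condition in (i) implies $|1+g|\le\frac{1+\eta}{1-\eta}|1-g|$, and the parallelogram identity proves (i).

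If $r<0$, then $y_e=x_f+g(x_e-x_f)$ and $y_f=x_e+g(x_e-x_f)$. Hence
$$x_e+y_e=x_f+y_f,\qquad x_e-y_e=(1-g)(x_e-x_f),\qquad x_f-y_f=-(1+g)(x_e-x_f).$$
Since $|1-g|\le|1+g|$, this proves (ii).

For a bypass, let $d=x_e-x_f$. Then $y_e=u^*x-\bar\delta x_f$ and $y_f=y_e-\delta d$, and the hypothesis reads $\varepsilon u^*x=Jd$. Thus $d=20\varepsilon(y_f+\delta d+\bar\delta x_f)$, which gives $|d|\le\sqrt2\,\eta\|p^+\|/(1-\eta)$. Since $p^--p^+=(d,\delta d)$, (iii) follows. $\square$

The next lemma explains the value $2\sigma$ in the definition of $\kappa$. It comes from the inequality $h+\sigma^2/h\ge2\sigma$.

**Lemma 3.2.** *Let $\varepsilon/2<\tau\le1$. Suppose that the distinct eigenvalues of $H$ run from $\varepsilon$ to $2$ with gaps at most $\varepsilon$. Let $K$ be Hermitian and commute with $H$. For each eigenvalue $h$, let $v_h$ be a unit eigenvector, and assume $\|Kv_\varepsilon\|\le\tau$. Then there are an $H$-invariant subspace $\mathcal V$ of the span of all $v_h$ and $Kv_h$, a unit vector $v\in\mathcal V$, and a skew-Hermitian matrix $\Omega$ supported on $\mathcal V$, such that*
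$$\Omega v=iKv,\qquad\|\Omega\|\le\tau,\qquad\operatorname{Re}v^*(H+\Omega)^{-1}v\le\frac1{2\tau-\varepsilon}.$$

*Proof.* If $\|Kv_2\|\le\tau$, take $v=v_2$ and $\mathcal V=\operatorname{span}\{v,Kv\}$. Otherwise there are consecutive eigenvalues $h<h'$ with $\|Kv_h\|\le\tau<\|Kv_{h'}\|$. In that case take a unit combination $v$ of $v_h$ and $v_{h'}$ with $\|Kv\|=\tau$, and let $\mathcal V=\operatorname{span}\{v_h,Kv_h,v_{h'},Kv_{h'}\}$.

In both cases $v^*Kv$ is real. So there is a Hermitian unitary map $Q$ of $\mathcal V$, either a Householder reflection or the identity, with $\|Kv\|Qv=Kv$. Put $\Omega=i\|Kv\|Q$ on $\mathcal V$.

On $\mathcal V$, the Hermitian part of $(H+\Omega)^{-1}$ is $(H+\Omega^*H^{-1}\Omega)^{-1}$. In the first case, $H+\Omega^*H^{-1}\Omega\succeq2I$ on $\mathcal V$. In the second case, its eigenvalues on $\mathcal V$ are at least
$$h+\tau^2/h'\ge h'+\tau^2/h'-\varepsilon\ge2\tau-\varepsilon.\qquad\square$$

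**Theorem 3.1.** *Let $\kappa=\min\{\Gamma,2\sigma\}/\gamma\ge1600$, and let an $m$-step NS method be given.*

*(a) There are $A\in\mathcal A(\gamma,\Gamma,\sigma)$ and $b\ne0$ such that*
$$\|\hat x-x\|\ge\frac12\Big(1-\frac2{\sqrt\kappa}-\frac{43}\kappa\Big)^m\|x\|.$$

*(b) If the method is scalar and $\Gamma<\infty$, there are $A\in\mathcal A(\gamma,\Gamma,\sigma)$ and $b\neq0$ such that*
$$\|\hat x-x\|\ge\frac12\Big(1-2\sqrt{\frac\gamma\Gamma}-\frac{60\gamma}\sigma\Big)^m\|x\|.$$

*Proof.* For (a), the class contains $\mathcal A(\gamma,\kappa\gamma,\kappa\gamma/2)$. After scaling, we may therefore take $\sigma=1$, $\Gamma=2$ and $\gamma=\varepsilon=2/\kappa$. We choose the eigenvalues of $H$ as in Lemma 3.2 and put
$$\beta_0=\frac2{\sqrt\kappa},\qquad\tau=1-\frac{\beta_0}2,\qquad\eta=\frac1{\sqrt\kappa-2}.$$
For (b), we scale so that $\sigma=1$ and write $\gamma=\varepsilon$. We let $H$ have the eigenvalues $\varepsilon$ and $\Gamma$, and put
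$$\beta_0=\sqrt{\varepsilon\Gamma},\qquad\eta=\max\{\sqrt{\varepsilon/\Gamma},\,20\varepsilon\}.$$
In both parts $\varepsilon\le1/800$, $20\varepsilon\le\eta$ and $\varepsilon/\beta_0\le\eta$. In addition, $\beta_0/(2\tau-\varepsilon)\le\eta$ in (a), and $\beta_0/\Gamma\le\eta$ in (b).

Every eigenspace $\mathcal E_h$ of $H$ is given dimension $10m+10$. We take $b=e_0$, a unit vector in $\mathcal E_\varepsilon$.

*Step 1: answering the queries.* We construct increasing $H$-invariant subspaces $\mathcal W_j$ with $\dim(\mathcal W_j\cap\mathcal E_h)\le5j+1$, unit vectors $e_j\in\mathcal W_j\cap\mathcal E_\varepsilon$, and sections $\Sigma_j$ from $e_{j-1}$ to $e_j$ supported on $\mathcal W_j$. We start with $\mathcal W_0=\operatorname{span}\{e_0\}$, and we write $S^{(j)}=\Sigma_1+\dots+\Sigma_j$, with $S^{(0)}=0$.

Suppose that the $j$th query is a solve with data $\beta,K,y$. Put $e=e_{j-1}$, $B=\beta I-iK$ and $R=(B+S^{(j-1)})^{-1}$. Let $\mathcal W'$ be the smallest $H$-invariant subspace that contains $\mathcal W_{j-1}$, $Ry$ and $Re$. It meets each $\mathcal E_h$ in dimension at most $5j-2$. Hence each $\mathcal E_h$ contains a unit vector $v_h$ such that $v_h$ and $Kv_h$ are orthogonal to $\mathcal W'$.

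Let $\mathcal F$ be the span of all $v_h$ and $Kv_h$. Choose a unit vector $f=e_j\in\mathcal E_\varepsilon$ orthogonal to $\mathcal W'\oplus\mathcal F$, and put $\mathcal W_j=\mathcal W'\oplus\mathcal F\oplus\operatorname{span}\{f\}$. Define
$$u=\frac{Bv_\varepsilon}{\|Bv_\varepsilon\|},\qquad\zeta=\frac1{u^*B^{-1}u}=\frac{\|Bv_\varepsilon\|^2}{\beta+iv_\varepsilon^*Kv_\varepsilon}.$$
Both $u$ and $B^{-1}u$ lie in $\mathcal F\cap\mathcal E_\varepsilon$. By the Cauchy–Schwarz inequality, $\operatorname{Re}\zeta/\beta\ge1$ and $|\zeta|\ge\|Bv_\varepsilon\|\ge\|Kv_\varepsilon\|$.

We now choose a section $\Sigma_j$ with $\mathcal V\subset\mathcal F$, a vector $q\in\mathcal F$ and a number $\omega$ with $\beta\operatorname{Re}\omega>0$, such that
$$Bq+\Sigma_j(e+q)=\omega e.\tag{15}$$

*Case 1: $|\zeta|>J$.* Take the bypass with the vector $u$ and $\delta=J/\zeta$, and let $q=JB^{-1}u$. Then
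$$Bq=Ju,\qquad\Sigma_je=-Ju+J\delta f,\qquad\Sigma_jq=J\delta(e-f).$$
So (15) holds with $\omega=J^2/\zeta$.

*Case 2: $|\zeta|\le J$, and $\beta<0$ or $\beta\ge\beta_0$.* Take the resonator with $\mathcal V=\operatorname{span}\{u\}$, $v=u$, $\Omega=-i(\operatorname{Im}\zeta)uu^*$ and $r=\operatorname{Re}\zeta$. Let $q=-(c\zeta/r)B^{-1}u$. Then
$$Bq=-\frac{c\zeta}ru,\qquad\Sigma_je=-Jf+cu,\qquad\Sigma_jq=\frac{ic\operatorname{Im}\zeta}ru+J\operatorname{sgn}(r)w.$$
So (15) holds with $\omega=J\operatorname{sgn}(r)$. If $\beta\ge\beta_0$, then $\operatorname{Re}(1/g)=\varepsilon/r\le\varepsilon/\beta_0\le\eta$.

*Case 3: $|\zeta|\le J$ and $0<\beta<\beta_0$.* Here $\beta\le J$ and $\|Kv_\varepsilon\|\le J$. Take a resonator with $r=\beta$. In part (a), its data $\mathcal V,v,\Omega$ come from Lemma 3.2. In part (b), we have $K=kI$ with $|k|\le J$, and we take $v=v_\Gamma$, $\mathcal V=\operatorname{span}\{v\}$ and $\Omega=ikvv^*$. In both parts $\Omega v=iKv$ and $\operatorname{Re}g\le\eta$. With $q=-(c/\beta)v$ we get
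$$Bq=-cv+\frac{ic}\beta Kv,\qquad\Sigma_je=-Jf+cv,\qquad\Sigma_jq=-\frac{ic}\beta Kv+J(e+f).$$
So (15) holds with $\omega=J$.

The matrix $B+S^{(j-1)}+\omega ee^*$ has a definite Hermitian part. Hence there is a vector $z'$ with $(B+S^{(j-1)}+\omega ee^*)z'=y$, and
$$z'=Ry-\omega(e^*z')Re\in\mathcal W'.$$
It follows that $\Sigma_jz'=(e^*z')\Sigma_je$. Also $S^{(j-1)}q=0$. By (15), the vector $z=z'+(e^*z')q$ satisfies $(B+S^{(j)})z=y$. We return $z$ as the answer. Note that $z\in\mathcal W_j$ and $z\perp e_j$.

If the $j$th query is a product $S_0y$, let $\mathcal W'$ be the smallest $H$-invariant subspace containing $\mathcal W_{j-1}$ and $y$. Choose orthonormal vectors $u,e_j\in\mathcal E_\varepsilon$ orthogonal to $\mathcal W'$, and put $\mathcal W_j=\mathcal W'\oplus\operatorname{span}\{u,e_j\}$. Take the bypass with $\delta=0$, and return $S^{(j)}y$. Here $y\in\mathcal W_j$ and $y\perp e_j$.

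After $m$ queries the method outputs $\hat x$. Choose a unit vector $u_*\in\mathcal E_\varepsilon$ orthogonal to $\mathcal W_m$ and to $\hat x$, and put
$$\Sigma_{m+1}=\sqrt{J\varepsilon}\,(u_*e_m^*-e_mu_*^*),\qquad S_0=\Sigma_1+\dots+\Sigma_{m+1}.$$
For $l>j$, the matrix $\Sigma_l$ is supported on $\operatorname{span}\{e_j\}\oplus\mathcal W_j^\perp$. It therefore annihilates the vector $z$, or $y$ for a product, of the $j$th query. So all the answers are correct for this $S_0$, and the method outputs $\hat x$ for $A=H+S_0$.

*Step 2: the norm of $S_0$.* In part (a), let $\mathcal U$ be the sum of the subspaces $\mathcal V$ used in Case 3. In part (b), let $\mathcal U=\{0\}$. With respect to $\mathcal U^\perp\oplus\mathcal U$, write
$$S_0=\begin{pmatrix}S_{11}&-X^*\\X&S_{22}\end{pmatrix}.$$
The compression of each $\Sigma_j$ to $\mathcal U^\perp$ has norm at most $4J$. Indices of equal parity give orthogonal supports, so $\|S_{11}\|\le8J<1/2$. This settles part (b).

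In part (a), we have $\|S_{22}\|\le\tau$ and
$$\|Xz\|^2\le J\beta_0\sum_{j=1}^m|(e_{j-1}+e_j)^*z|^2\le4J\beta_0\|z\|^2.$$
Since $4J\beta_0\le(1-\frac12)(1-\tau)$, the $2\times2$ matrix formed by these block norm bounds has norm at most $1$. Hence $\|S_0\|\le1$.

*Step 3: the error.* Let $Ax=e_0$ and $x_j=e_j^*x$. The subspace $\mathcal V$ of each section is orthogonal to $e_0$ and to the ranges of all the other $\Sigma_l$. So Lemma 3.1 applies to $\Sigma_j$ for $1\le j\le m$, and it gives
$$\|p_j^-\|\le\frac{1+\eta}{1-\eta}\|p_j^+\|.$$
The $u_*$-component of $Ax=e_0$ gives $u_*^*x=-\sqrt{J/\varepsilon}\,x_m$. Therefore $p_{m+1}^-:=(x_m,\,e_m^*\Sigma_{m+1}x/J)$ equals $(x_m,x_m)$.

Put $p_0^+=(x_0,1/J)$. For $0\le j\le m$, the $e_j$-component of $Ax=e_0$ reads $p_j^+=p_{j+1}^-+(0,20\varepsilon x_j)$. Combining these relations, we obtain
$$\|p_0^+\|\le(1+20\varepsilon)^{m+1}\Big(\frac{1+\eta}{1-\eta}\Big)^m\sqrt2\,|x_m|.$$
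On the other hand,
$$\varepsilon\|x\|^2\le\operatorname{Re}x^*Ax\le|x_0|\le\frac J2\|p_0^+\|^2,\qquad\|\hat x-x\|\ge|u_*^*x|=\sqrt{J/\varepsilon}\,|x_m|.$$
Hence
$$\frac{\|\hat x-x\|}{\|x\|}\ge\frac12\Big(\frac{1-\eta}{(1+\eta)(1+20\varepsilon)}\Big)^m.$$
In part (a), the base is at least
$$\Big(1-\frac2{\sqrt\kappa-1}\Big)\Big(1-\frac{40}\kappa\Big)\ge1-\frac2{\sqrt\kappa}-\frac{43}\kappa.$$
In part (b), it is at least $1-2\eta-20\varepsilon\ge1-2\sqrt{\varepsilon/\Gamma}-60\varepsilon$. $\square$

Let $\mathcal R_m$ be the infimum, over all $m$-step NS methods, of the supremum of $\|\hat x-x\|/\|x\|$ over $A\in\mathcal A(\gamma,\Gamma,\sigma)$ and $b\ne0$.

**Corollary 3.1.** *If $\kappa=\min\{\Gamma,2\sigma\}/\gamma\ge1600$, then*
$$1-\frac2{\sqrt\kappa}-\frac{43}\kappa\le\liminf_{m\to\infty}\mathcal R_m^{1/m}\le\limsup_{m\to\infty}\mathcal R_m^{1/m}\le1-\frac2{\sqrt\kappa}+\frac3\kappa.$$
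*The upper bound is achieved by the HSS iteration if $\Gamma\le2\sigma$, and by the HNSS iteration if $\Gamma\ge2\sigma$.*

*Proof.* The lower bound is Theorem 3.1(a). If $\Gamma\le2\sigma$, then (3) gives the factor $1-2/(\sqrt\kappa+1)$. If $\Gamma\ge2\sigma$, then $\chi\le\kappa+1/\kappa$, and Theorem 2.1 gives the factor $1-2/(\sqrt\chi+1)\le1-2/(\sqrt\kappa+\frac32)$. Both factors are at most $1-2/\sqrt\kappa+3/\kappa$. $\square$

Suppose that $\Gamma\ge\sigma^2/\gamma$ and that $\sigma/\gamma$ is large. Theorem 3.1(b) then shows that every scalar method needs at least a constant times $\sigma/\gamma$ steps per digit in the worst case. The square root in Theorem 2.1 is therefore due to the nonscalar matrix $K$, and no choice of shifts or Krylov acceleration can replace it.

## 4 Numerical Example

To show the size of the gain, we evaluate the bounds for the equation
$$-u''+iq(t)u=f,\qquad u(0)=u(1)=0,$$
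where $q$ is real and may change sign. Centered differences on the grid $t_j=jh$ give
$$H=h^{-2}\operatorname{tridiag}(-1,2,-1),\qquad S_0=i\operatorname{diag}(q(t_j)).$$
We may take $\gamma=4h^{-2}\sin^2(\pi h/2)$, $\Gamma=\gamma\cot^2(\pi h/2)$ and $\sigma=\max|q|$. The matrices $N$ and $S$ in (8) are tridiagonal.

Table 1 lists the asymptotic number of steps per decimal digit, that is, $\ln10$ divided by the absolute value of the logarithm of the convergence factor. The entries are computed from the bounds and are not measured iteration counts.

**Table 1:** Guaranteed asymptotic steps per digit for $h=10^{-4}$

| $\sigma/\gamma$ | $10$ | $10^2$ | $10^3$ | $10^4$ |
|---|---|---|---|---|
| HSS, bound (3) | 7329 | 7329 | 7329 | 7329 |
| ANSS or Krylov methods, bound (6) | 23.1 | 230 | 2303 | 23026 |
| HNSS, Theorem 2.1 | 5.1 | 16.3 | 51.5 | 163 |

Two cautions apply. First, the rates of the Krylov methods are governed by $\|H^{-1/2}S_0H^{-1/2}\|$. This can be far below $\sigma/\gamma$, as it is for the convection–diffusion example of [16] on fine meshes, and then the comparison does not indicate a gain. Second, the HNSS iteration uses complex arithmetic, and a solve with $\beta I+S$ can cost more than a solve with $\beta I+S_0$.

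## 5 Conclusion

The choice of the normal part can change the order of the worst-case rate of a splitting method. The HNSS iteration uses one fixed normal part, which is an affine function of $H$. For $\sigma\gg\gamma$, it reduces the number of steps per digit from the order $\sigma/\gamma$ to the order $\sqrt{\sigma/\gamma}$, independently of $\|H\|$.

Among deterministic methods based on the queries (14), the best worst-case factor is $1-2/\sqrt\kappa+O(1/\kappa)$, where $\kappa=\min\{\Gamma,2\sigma\}/\gamma$ is large. In this sense, the normal part caps the effective largest eigenvalue of $H$ at $2\sigma$. The lower bound lets the order of the matrix grow with the number of steps. It does not cover randomized methods, shifts by a general preconditioner, or splittings formed by inspecting the entries of $S_0$.
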